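# When abductive forgetting never fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive forgetting removes hypotheses from the explanations of a propositional formula. What remains is not always the set of explanations of a formula. This article characterizes the formulae for which it is, whichever hypotheses are forgotten. They are those that satisfy an analogue of the Steinitz exchange lemma. They are also those that have a normal form, possibly exponentially larger, from which forgetting is done by erasure.

Checking one given set of hypotheses is known to be $\Pi^p_3$-complete. Checking all sets at once is only $\Pi^p_2$-complete. Complexity drops from $\Pi^p_2$-complete to coNP-complete on Horn formulae, and from $\Pi^p_2$-complete to polynomial on binary clauses.

If every set can be forgotten from a Horn formula, each result is expressed by a polynomial-size CNF formula with auxiliary variables. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, this fails without the Horn restriction, even when a single hypothesis is forgotten.

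## 1 Introduction

Forgetting reduces the alphabet of a formula. Its usual form preserves consequences, and is always possible in propositional logic [LLM03]. Abductive forgetting, introduced by Liberatore [Lib22], preserves explanations instead. It turns "$a$ and $b$ explain $x$" into "$a$ explains $x$" when $b$ is forgotten. Its result may be beyond propositional abduction.

**Example 1** [Lib22]. According to $\{ab\to x,\ ac\to y,\ bc\to\bot\}$, the hypotheses $ab$ explain $x$ and the hypotheses $ac$ explain $y$. Once $b$ and $c$ are forgotten, $a$ explains $x$ and explains $y$, but not the two together. No formula behaves this way.

Liberatore tells when a *given* set of hypotheses can be forgotten. Whoever writes a knowledge base may not be given that set. A medical manual serves many wards, and each neglects the conditions it cannot test. Some formulae suit all of them.

**Example 2.** An infection has three strains $a$, $b$ and $c$. Strain $b$ excludes the other two. Each produces the symptom $m$ in patients with predisposition $d$:
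$$\{ab\to\bot,\quad bc\to\bot,\quad (a\vee b\vee c)\wedge d\to m\}.$$
The symptom is explained by $ad$, $bd$, $cd$ and $acd$. Forgetting $a$ leaves $d$, $bd$ and $cd$. These are the explanations of $\{bc\to\bot,\ d\to m\}$, which results from erasing the constraint and the disjunction that mention $a$. Erasure works for every other set of hypotheses as well.

Which formulae allow forgetting every set of hypotheses? This article calls them *freely forgettable*. Their hypotheses can be eliminated one at a time, in any order, without ever leaving propositional logic.

The answer comes in three equivalent forms.

- **Completion.** Every part of an explanation can be completed into an explanation of $M$ by drawing hypotheses from any given explanation of $M$. In the same way, independent vectors are completed into a basis from any given basis.
- **Orthogonality.** The formula has the same explanations as one shaped as in Example 2, where no constraint shares exactly one hypothesis with a disjunction. Forgetting from such a formula is erasure.
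- **Steps.** Explanations can be moved toward each other by adding, removing or replacing single hypotheses, in a sense made precise below.

The definition of free forgettability involves exponentially many sets, and a formula may fail on just one of them. Nevertheless, checking them all is lower in the polynomial hierarchy than checking one.

| formulae | a given set can be forgotten | every set can be forgotten |
|---|---|---|
| arbitrary | $\Pi^p_3$-complete [Lib22] | $\Pi^p_2$-complete |
| Horn | $\Pi^p_2$-complete | coNP-complete |
| binary clauses | $\Pi^p_2$-complete | in P |

Steps also bear on a question left open by Liberatore, the size of a formula that expresses forgetting. For freely forgettable Horn formulae, a polynomial-size CNF formula with auxiliary variables always exists. Neither "freely forgettable" nor "Horn" can be dropped, unless the polynomial hierarchy collapses.

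Section 2 gives the definitions and Section 3 the characterization. Section 4 establishes complexity. Section 5 computes forgetting and bounds its size. Earlier work is discussed in Section 6 and open problems in Section 7.

## 2 Freely forgettable formulae

A propositional formula $F$ comes with two disjoint finite sets of variables, the hypotheses $I$ and the manifestations $C$. Its other variables, if any, are called auxiliary. The clause $E\to m$ has the conjunction of the variables of $E$ as its body. Adding and removing an element are written $E+e$ and $E-e$. Symmetric difference is written $\triangle$.

A set $E\subseteq I$ is *consistent* if $F\cup E$ is satisfiable. It *explains* a nonempty set $M\subseteq C$ if it is consistent and $F\cup E\models M$. The pair $E\Rightarrow M$ is then an explanation of $F$, and $E$ is an *explaining set*. A consistent superset of a set that explains $M$ also explains $M$. This fact is used throughout.

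A formula *supports* a set of explanations if these are exactly its explanations.

**Definition 1.** Forgetting $X\subseteq I$ from $F$ produces
$$\mathrm{forget}(F,X)=\{E\setminus X\Rightarrow M \mid E \text{ explains } M\}.$$
The set $X$ is *forgettable* if some formula supports $\mathrm{forget}(F,X)$ over the hypotheses $I\setminus X$ and the manifestations $C$. The formula $F$ is *freely forgettable* if every $X\subseteq I$ is forgettable.

Liberatore's two operators, focusing and summarizing on a set of variables $R$, may remove manifestations as well. Both produce the members of $\mathrm{forget}(F,I\setminus R)$ whose manifestations lie in $R$. A formula that supports $\mathrm{forget}(F,I\setminus R)$ supports these members over $C\cap R$. Therefore, $F$ is freely forgettable exactly when focusing and summarizing are supported for every $R$.

The case of a single set is settled by the following result.

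**Theorem 1** [Lib22]. *A set of explanations $S$ is supported by some formula if and only if both conditions below hold.*

- *Conjunctive condition: $E\Rightarrow M_1\cup M_2$ is in $S$ if and only if $E\Rightarrow M_1$ and $E\Rightarrow M_2$ are.*
- *Overreaching monotony: if $E\subseteq E'\subseteq E''$ and $S$ contains $E\Rightarrow m$ and $E''\Rightarrow m'$, then it contains $E'\Rightarrow m$.*

Free forgettability cannot be established by applying this theorem only to the small sets, or only to the large ones. Nearly every set may be the sole exception.

**Theorem 2.** *Let $X\subseteq I$ be nonempty, with $|I\setminus X|\ge 2$. For some Horn formula with a single manifestation, $X$ is the only subset of $I$ that is not forgettable.*

*Proof.* Split $I\setminus X$ into a hypothesis $b$ and a nonempty set $Q$. The formula is
$$F=\{X\to m\}\cup\{q\to m\mid q\in Q\}\cup\{bx\to\bot\mid x\in X\}.$$
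Forgetting $X$ produces $\emptyset\Rightarrow m$ and $bq\Rightarrow m$ for $q\in Q$, but not $b\Rightarrow m$. Overreaching monotony fails.

Conversely, let $Y$ be not forgettable. The conjunctive condition is trivial with one manifestation, so overreaching monotony fails. There are explaining sets $A$ and $B$ and a set $V$ with $A\setminus Y\subseteq V\subseteq B\setminus Y$, such that no set between $V$ and $V\cup Y$ explains $m$.

The set $V$ is consistent because $B$ is. No $q\in Q$ is in $V\cup Y$, since $V+q$ explains $m$. Hence $A\subseteq V\cup Y$ is disjoint from $Q$. It can only explain $m$ by including $X$.

As a result, $V\cup X$ lies between $V$ and $V\cup Y$. It entails $m$, so it must be inconsistent. This means that $b\in V$, which implies $b\notin Y$ and $V\cap X=\emptyset$. The latter gives $X\subseteq Y$. Since $Y$ contains neither $b$ nor an element of $Q$, it equals $X$. ∎

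## 3 Necessary and sufficient conditions

### 3.1 Completion

A set of hypotheses is *viable* if it is included in an explaining set. Viable sets are consistent, and their subsets are viable.

**Definition 2 (Completion condition).** A formula satisfies the completion condition if, whenever $V$ is viable and $A$ explains $M$, some $Z$ with $V\subseteq Z\subseteq V\cup A$ explains $M$. Such a $Z$ is a *completion of $V$ from $A$*.

It is enough to check the condition on single manifestations. Indeed, $V$ can be completed from $A$ for the first element of $M$, the result completed from $A$ for the second, and so on. Every result is viable and included in $V\cup A$. The last is a consistent superset of the others, and so explains $M$.

**Lemma 1.** *If $\mathrm{forget}(F,X)$ satisfies overreaching monotony for every $X\subseteq I$, then $F$ satisfies the completion condition.*

*Proof.* Let $A$ explain $m$, and let $V\subseteq B$ where $B$ explains $m'$. Choose $X=A\setminus V$. Then
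$$A\setminus X\subseteq V\subseteq B\setminus X.$$
Forgetting $X$ produces $A\setminus X\Rightarrow m$ and $B\setminus X\Rightarrow m'$. By overreaching monotony, it produces $V\Rightarrow m$. Thus some $Z$ with $Z\setminus X=V$ explains $m$. It satisfies $V\subseteq Z\subseteq V\cup A$. ∎

### 3.2 Orthogonality

The formula of Example 2 lists some sets that explanations must not include and some sets they must meet.

**Definition 3.** Let $\mathcal N$ and $\mathcal K_m$, for $m\in C$, be families of subsets of $I$. Their *hitting formula* is
$$\{N\to\bot\mid N\in\mathcal N\}\ \cup\ \Big\{\Big(\bigwedge_{K\in\mathcal K_m}\bigvee K\Big)\to m\ \Big|\ m\in C\Big\}.$$
It is *orthogonal* if $|N\cap K|\ne1$ for all $N\in\mathcal N$, $m\in C$ and $K\in\mathcal K_m$. *Erasing* $X$ is deleting from these families all sets that meet $X$.

Empty conjunctions are true and empty disjunctions are false.

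In a hitting formula, $E$ explains $M$ exactly when it includes no member of $\mathcal N$ and meets every member of $\mathcal K_m$ for every $m\in M$. To see this, let $E$ include no member of $\mathcal N$. Make true the hypotheses in $E$ and no others, and make $m$ true exactly when $E$ meets all members of $\mathcal K_m$. This is a model, and the manifestations it makes true are true in every model containing $E$.

Every formula can be given this shape. A *conflict* of $F$ is a minimal set of hypotheses that is not viable. A *cut* of $m$ is a minimal set of hypotheses that meets every set explaining $m$. Minimality is by inclusion. The *normal form* of $F$ is the hitting formula where $\mathcal N$ comprises the conflicts and $\mathcal K_m$ the cuts of $m$.

**Lemma 2.** *Every formula has the same explanations as its normal form.*

*Proof.* A set that explains $m$ in $F$ includes no conflict and meets every cut of $m$.

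Conversely, let $E$ include no conflict and meet every cut of $m$. The first property makes it viable, hence consistent. By the second, $I\setminus E$ includes no cut of $m$. Therefore, $I\setminus E$ is disjoint from some $A$ that explains $m$. The set $E$ is a consistent superset of $A$, and explains $m$.

In both formulae, a set explains $M$ exactly when it explains each element of $M$. ∎

**Lemma 3.** *If a formula satisfies the completion condition, its normal form is orthogonal.*

*Proof.* Suppose $N\cap K=\{e\}$, where $N$ is a conflict and $K$ a cut of $m$. By the minimality of $N$, the set $N-e$ is viable. By the minimality of $K$, some $A$ explaining $m$ has $A\cap K=\{e\}$.

Let $Z$ be a completion of $N-e$ from $A$. It explains $m$, so it meets $K$. The only element of $K$ in $(N-e)\cup A$ is $e$. Hence $e\in Z$, and $N\subseteq Z$. This makes $N$ viable, a contradiction. ∎

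**Lemma 4.** *If $H$ is an orthogonal hitting formula and $X\subseteq I$, then erasing $X$ from $H$ gives a formula that supports $\mathrm{forget}(H,X)$.*

*Proof.* Call $H'$ the result of erasure.

Let $Z$ explain $M$ in $H$. Then $Z\setminus X$ includes no member of $\mathcal N$. For $m\in M$, it meets every member of $\mathcal K_m$ that is disjoint from $X$. Therefore, it explains $M$ in $H'$.

Conversely, let $E\subseteq I\setminus X$ explain $M$ in $H'$. It includes no member of $\mathcal N$, not even an erased one, since these meet $X$. Let $Z$ be maximal among the sets between $E$ and $E\cup X$ that include no member of $\mathcal N$.

Suppose $Z$ is disjoint from some $K\in\mathcal K_m$ with $m\in M$. Then so is $E$. This is only possible if $K$ was erased, so $K$ contains some $x\in X$. This $x$ is not in $Z$. By maximality, $Z+x$ includes some $N\in\mathcal N$, and $x\in N$. Since $Z$ is disjoint from $K$, it follows that $N\cap K=\{x\}$. Orthogonality is contradicted.

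Thus $Z$ explains $M$ in $H$, and $Z\setminus X=E$. ∎

### 3.3 Steps

Neither of these conditions is easy to refute. The normal form may be exponentially large: $\{a_ib_i\to m\mid 1\le i\le k\}$ has $2^k$ cuts. Refuting completion requires excluding exponentially many candidates $Z$. The third condition involves only quadratically many.

A *step from $B$ toward $T$* is a set $B'\ne B$ obtained from $B$ by removing at most one element of $B\setminus T$ and adding at most one element of $T\setminus B$. It strictly reduces the symmetric difference from $T$. If $T'\triangle B\subseteq T\triangle B$, every step from $B$ toward $T'$ is also a step toward $T$.

**Definition 4 (Step condition).** A formula satisfies the step condition if the following hold for every manifestation $m$, every $A$ that explains $m$ and every explaining set $B$.

1. If $B$ does not explain $m$, then $B+a$ is consistent for some $a\in A\setminus B$.
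2. If $B$ explains $m$ and $|B\setminus A|\ge2$, then for every $b\in B\setminus A$ some step from $B$ toward $A$ contains $b$ and explains $m$.

A completion may change many hypotheses at once. The next lemma shows that small changes exist nonetheless.

**Lemma 5.** *Assume the completion condition. If two different sets $A$ and $B$ explain $M$, some step from $B$ toward $A$ explains $M$.*

*Proof.* Consider the sets $B'\ne B$ that explain $M$ and satisfy $B'\triangle B\subseteq A\triangle B$. One of them is $A$. Choose one for which $B'\triangle B$ is minimal.

Suppose $B'\setminus B$ has two different elements $e$ and $f$. The set $(B\cap B')+e$ is viable, as a subset of $B'$. Completing it from $B$ gives a set $Z$ that explains $M$, with
$$(B\cap B')+e\subseteq Z\subseteq B+e.$$
Then $e\in Z\triangle B\subseteq(B'\triangle B)-f$, contrary to the choice of $B'$.

Suppose $B\setminus B'$ has two different elements $e$ and $f$. The set $(B\cap B')+e$ is viable, as a subset of $B$. Completing it from $B'$ gives a set $Z$ that explains $M$, with
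$$(B\cap B')+e\subseteq Z\subseteq B'+e.$$
Then $f\in Z\triangle B\subseteq(B'\triangle B)-e$, again contrary to the choice of $B'$.

Both differences have at most one element. Therefore, $B'$ is a step from $B$ toward $A$. ∎

**Lemma 6.** *The completion condition implies the step condition.*

*Proof.* For Point 1, complete $B$ from $A$. The result explains $m$, so it strictly includes $B$. It is consistent, and its additional elements are in $A\setminus B$.

For Point 2, complete the viable set $(A\cap B)+b$ from $A$. The result $Z$ explains $m$ and satisfies $(A\cap B)+b\subseteq Z\subseteq A+b$. It differs from $B$, which has at least two elements outside $A$. By Lemma 5, some step from $B$ toward $Z$ explains $m$. This step contains $b$ because $b\in B\cap Z$. It is a step toward $A$ because $Z\triangle B\subseteq A\triangle B$. ∎

**Lemma 7.** *The step condition implies the completion condition.*

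*Proof.* Let $V$ be viable and let $A$ explain $m$. Some explaining set includes $V$. As long as it does not explain $m$, Point 1 enlarges it to another explaining set. The process ends with a set $B\supseteq V$ that explains $m$.

Among the subsets of $V\cup A$ that explain $m$, choose a set $Z$ with $|Z\cap V|$ maximum. Such subsets exist, since $A$ is one. The claim is that $V\subseteq Z$.

Suppose instead $b\in V\setminus Z$. Then $b\in B\setminus Z$. Starting from $B$, take steps toward $Z$ that contain $b$ and explain $m$. Point 2 provides one as long as the current set has at least two elements outside $Z$. The symmetric difference from $Z$ decreases each time. A set $B^*$ is therefore reached that explains $m$ and has $B^*\setminus Z=\{b\}$.

Steps toward $Z$ remove no element of $Z$. Hence $B^*$ includes $B\cap Z$, which includes $V\cap Z$. Altogether,
$$(V\cap Z)+b\ \subseteq\ B^*\ \subseteq\ Z+b\ \subseteq\ V\cup A.$$
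This contradicts the choice of $Z$. ∎

### 3.4 Characterization

The lemmas combine into the main result.

**Theorem 3.** *The following are equivalent for every formula $F$.*

1. *$F$ is freely forgettable.*
2. *$\mathrm{forget}(F,X)$ satisfies overreaching monotony for every $X\subseteq I$.*
3. *$F$ satisfies the completion condition.*
4. *No conflict of $F$ shares exactly one hypothesis with a cut.*
5. *$F$ has the same explanations as some orthogonal hitting formula.*
6. *$F$ satisfies the step condition.*

*Proof.* Statement 1 implies 2 by Theorem 1. Statement 2 implies 3 by Lemma 1, which implies 4 by Lemma 3, which implies 5 by Lemma 2. Statement 5 implies 1 by Lemma 4, since forgetting depends only on the explanations. Statements 3 and 6 are equivalent by Lemmas 6 and 7. ∎

The conjunctive condition has disappeared from the second statement. If forgetting some set violates it, forgetting some possibly different set violates overreaching monotony.

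The analogy with bases is exact when the explaining sets are incomparable. A nonempty family of sets is the family of bases of a *matroid* if, for all members $A,B$ and every $b\in B\setminus A$, some $a\in A\setminus B$ makes $B-b+a$ a member.

**Corollary 1.** *Assume that $F$ has an explaining set, and that no explaining set strictly includes another. Then $F$ is freely forgettable if and only if its explaining sets all explain the same manifestations and are the bases of a matroid.*

*Proof.* Assume the completion condition, and let $A$ and $B$ be explaining sets. A completion of $B$ from $A$ can only be $B$. Hence $B$ explains whatever $A$ does.

Given $b\in B\setminus A$, complete $B-b$ from $A$. The result $Z$ has $B\setminus Z=\{b\}$ and $Z\setminus B\subseteq A$. By Lemma 5, some step from $B$ toward $Z$ is an explaining set. It is incomparable with $B$, so it is $B-b+a$ with $a\in A\setminus B$.

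Conversely, in a matroid every subset $V$ of a basis extends to a basis within $V\cup A$, for every basis $A$. This is the completion condition. ∎

## 4 Complexity

Two problems are compared: whether a given set is forgettable, and whether all are. The first is $\Pi^p_3$-complete for arbitrary formulae [Lib22]. Both are also analyzed on Horn formulae and on *binary* formulae, whose clauses have at most two literals.

### 4.1 Membership

**Lemma 8.** *Checking free forgettability is in $\Pi^p_2$. It is in coNP for Horn formulae.*

*Proof.* By Theorem 3, a formula is not freely forgettable exactly when it violates the step condition. Guess $m$, $A$, $B$ and, for Point 2, the hypothesis $b$. There are at most $|I|$ sets $B+a$ and at most $(|I|+1)^2$ steps from $B$. Verifying the violation therefore takes polynomially many satisfiability tests, each on $F$ plus some literals.

The complement of the problem is thus in $\mathrm{NP}^{\mathrm{NP}}=\Sigma^p_2$. It is in NP when $F$ is Horn, as the tests are then polynomial. ∎

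A violation of the step condition proves that some set is not forgettable without having to identify it. This is what saves a quantifier.

**Lemma 9.** *Checking free forgettability is polynomial for binary formulae.*

*Proof.* Resolving binary clauses only produces binary clauses. As a result, a set of literals that is inconsistent with $F$ has a subset of at most two literals that is also inconsistent with $F$. In particular, a set $A$ that explains $m$ has a subset of at most one element that explains $m$, as seen by considering $A\cup\{\neg m\}$.

The claim is that completion fails if and only if there are hypotheses $a,v$ and a manifestation $m$ such that:

- $\{a\}$ explains $m$;
- $\{v\}$ is viable but does not explain $m$;
- $\{a,v\}$ is inconsistent.

If they exist, $\{v\}$ has no completion from $\{a\}$.

Conversely, let $V$ be viable, let $A$ explain $m$, and let no completion exist. No subset of $V$ explains $m$, not even the empty set. Hence $\{a\}$ explains $m$ for some $a\in A$. The set $V+a$ is inconsistent, as otherwise it would be a completion. Since $V$ and $\{a\}$ are both consistent, $\{a,v\}$ is inconsistent for some $v\in V$. The claim follows.

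Finally, $\{v\}$ is viable exactly when $\{v,w\}$ is an explaining set for some $w\in I$, possibly equal to $v$. All conditions can be tested in polynomial time. ∎

### 4.2 Hardness

Deciding whether a given set of manifestations has an explanation is $\Sigma^p_2$-complete in general, and NP-complete for Horn formulae [EG95, SL90].

**Lemma 10.** *Checking free forgettability is $\Pi^p_2$-hard, and coNP-hard for Horn formulae. One manifestation suffices in both cases.*

*Proof.* Given $F$, $I$ and $M$, take new variables $a,b,c,g$ and define
$$F'=F\cup\{Ma\to g,\ Mbc\to g,\ ab\to\bot,\ ac\to\bot\}.$$
The hypotheses are $I\cup\{a,b,c\}$ and the only manifestation is $g$. This formula is Horn if $F$ is. The sets that explain $g$ are exactly $E+a$ and $E+b+c$, where $E$ explains $M$ in $F$.

If $M$ has no explanation, nothing is explained in $F'$, and completion holds vacuously. If $E$ explains $M$, then $\{b\}$ is viable. It has no completion from $E+a$, because every explaining set containing $b$ also contains $c$.

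By Theorem 3, $F'$ is freely forgettable exactly when $M$ has no explanation in $F$. ∎

The comparison also requires the complexity of a given set under the two restrictions.

**Lemma 11.** *Checking whether a given set is forgettable is $\Pi^p_2$-hard for formulae that are both Horn and binary.*

*Proof.* The reduction is from the validity of $\forall U\exists W.\varphi$, with $\varphi$ in CNF. Every clause may be assumed to contain a literal over $W$. To ensure this, add a new existential variable to all clauses, and then add its negation as a unit clause.

The hypotheses to forget are $h_l$, for the literals $l$ over $U\cup W$. The remaining hypotheses are $r_l$, for the literals $l$ over $U$. Each clause $\gamma$ of $\varphi$ has a manifestation $m_\gamma$. The formula comprises all clauses
$$h_lh_{\neg l}\to\bot,\qquad r_lr_{\neg l}\to\bot,\qquad r_lh_{\neg l}\to\bot,\qquad h_l\to m_\gamma\ \text{ for } l\in\gamma.$$
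Forgetting produces $E\Rightarrow M$ exactly when some assignment satisfies both the literals indexing $E$ and the clauses indexing $M$.

If the quantified formula is valid, forgetting produces $E\Rightarrow M$ exactly when $E$ has no complementary indices, whatever $M$ is. The clauses $r_lr_{\neg l}\to\bot$ together with the unit clauses $m_\gamma$ support this set.

Otherwise, let $E$ encode an assignment to $U$ that does not extend to a model of $\varphi$. Forgetting produces $E\Rightarrow m_\gamma$ for each $\gamma$, thanks to its literal over $W$. It does not produce $E\Rightarrow C$. The conjunctive condition fails. ∎

### 4.3 Complexity characterization

**Theorem 4.** *Checking whether a formula is freely forgettable is $\Pi^p_2$-complete in general, coNP-complete for Horn formulae and polynomial for binary formulae. Checking whether a given set is forgettable is $\Pi^p_2$-complete both for Horn and for binary formulae.*

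*Proof.* The first sentence follows from Lemmas 8, 9 and 10. Hardness in the second is Lemma 11. For Horn and for binary formulae, membership in $\mathrm{forget}(F,X)$ is in NP. A violation of either condition of Theorem 1 can thus be guessed, and verified by three calls to an NP oracle. ∎

## 5 Algorithmic generation of forgetting

An explanation $E\Rightarrow M$ with $E\subseteq I\setminus X$ is in $\mathrm{forget}(F,X)$ when some set between $E$ and $E\cup X$ explains $M$. If $F$ is freely forgettable and one explaining set is known, local search finds such a set without backtracking. The known set need not be related to $E$ or to $M$.

**Lemma 12.** *Let $F$ be freely forgettable, and let an explaining set $B$ be given. For all $V\subseteq T\subseteq I$ and nonempty $M\subseteq C$, whether some set between $V$ and $T$ explains $M$ can be decided by testing $O(|I|^3)$ sets for being consistent or explaining $M$.*

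*Proof.* The algorithm has four phases.

1. Enlarge $B$ to a maximal consistent set $Z$. Reject if $Z$ does not explain $M$.
2. While some step from $Z$ toward $V$ explains $M$, replace $Z$ with it.
3. While some step from $Z$ toward $T$ explains $M$, replace $Z$ with it.
4. Accept if and only if $V\subseteq Z\subseteq T$.

Each loop takes at most $|I|$ steps, each chosen among $O(|I|^2)$ candidates. Acceptance is correct because $Z$ explains $M$ after Phase 1.

Conversely, let $A$ explain $M$, with $V\subseteq A\subseteq T$.

The set $Z$ of Phase 1 is an explaining set. Its completion from $A$ is a consistent superset of $Z$, and so equals $Z$. Hence $Z$ explains $M$, and the algorithm does not reject there.

At the end of Phase 2, let $Z'$ be a completion of the viable set $V$ from $Z$. From $V\subseteq Z'\subseteq V\cup Z$ follows $Z'\triangle Z\subseteq V\triangle Z$. If $Z'$ differed from $Z$, Lemma 5 would provide a further step toward $V$. Therefore $Z=Z'\supseteq V$.

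Phase 3 removes no element of $T$, and so preserves $V\subseteq Z$. At its end, let $Z'$ be a completion of $Z\cap T$ from $A$. From $Z\cap T\subseteq Z'\subseteq T$ follows $Z'\triangle Z\subseteq T\triangle Z$. Lemma 5 again forces $Z=Z'$, so $Z\subseteq T$. The algorithm accepts. ∎

On Horn formulae this algorithm is polynomial. It can then be built into a supporting formula.

**Theorem 5.** *If $F$ is Horn and freely forgettable, then for every $X\subseteq I$ a CNF formula of polynomial size, with auxiliary variables, supports $\mathrm{forget}(F,X)$. It can be computed in polynomial time if an explaining set of $F$ is given.*

*Proof.* If $F$ has no explaining set, $\bot$ supports forgetting. Otherwise, fix one. By Lemma 12, the following properties of a set $P\subseteq I\setminus X$ are decidable in polynomial time:

- $\nu(P)$: some set between $P$ and $I$ explains some manifestation, that is, $P$ is viable;
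- $\mu_m(P)$: some set between $P$ and $P\cup X$ explains $m$.

Circuits computing them can be built in polynomial time. Their inputs are the variables $I\setminus X$, and $P$ is the set of the true ones. Let $G$ be the CNF encoding of
$$\nu\wedge\bigwedge_{m\in C}(\mu_m\to m),$$
with an auxiliary variable for each gate. For $E\subseteq I\setminus X$, the formula $G\cup E$ is satisfiable exactly when some $P\supseteq E$ is viable. This is the same as $E$ being viable.

Let $E$ explain $m$ in $G$. Then $E$ is viable. A model of $G\cup E$ is obtained by taking $P=E$ and giving each manifestation $m'$ the value $\mu_{m'}(E)$. This model must satisfy $m$. Hence $\mu_m(E)$ holds, and $E\Rightarrow m$ is in $\mathrm{forget}(F,X)$.

Conversely, let $E\Rightarrow m$ be in $\mathrm{forget}(F,X)$. Then $E$ is viable, and $G\cup E$ is satisfiable. In each of its models, $E\subseteq P\subseteq B\setminus X$ for some explaining set $B$ of $F$. Overreaching monotony of $\mathrm{forget}(F,X)$ gives $\mu_m(P)$, so the model satisfies $m$. Thus $E$ explains $m$ in $G$.

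The conjunctive condition extends this agreement to sets of manifestations. ∎

Both assumptions of Theorem 5 are needed. The next theorem rests on $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, which holds unless the polynomial hierarchy collapses [Yap83].

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. In each of the following cases, no polynomial in the size of $F$ bounds the size of the smallest formula supporting $\mathrm{forget}(F,X)$, even when auxiliary variables are allowed:*

1. *$F$ is Horn and $X$ is forgettable;*
2. *$F$ is a freely forgettable CNF formula and $|X|=1$.*

*Proof.* Let $\gamma_1,\dots,\gamma_t$ be all clauses of three literals over $k\ge3$ variables. For $J\subseteq\{1,\dots,t\}$, let $\Gamma_J=\{\gamma_j\mid j\in J\}$.

In each case, a formula $F$ of size polynomial in $k$ is built, with a single manifestation $m$, together with a set $X$. They depend on $k$ only. Sets $E_J$ are computed from $J$ in polynomial time, so that every $G$ supporting $\mathrm{forget}(F,X)$ satisfies
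$$\Gamma_J\text{ is satisfiable}\iff G\cup E_J\models m.\tag{$*$}$$
Entailment is in coNP. A polynomial-size $G$ for each $k$ would be advice that places 3SAT in coNP/poly.

*Case 1.* The set $X$ comprises a hypothesis $h_l$ for each literal $l$. The other hypotheses are $w_1,\dots,w_t$. The variables $s_1,\dots,s_t$ are auxiliary. The clauses are
$$h_lh_{\neg l}\to\bot,\qquad h_l\to s_j\ \text{ for } l\in\gamma_j,\qquad w_j\to s_j,\qquad s_1\cdots s_t\to m.$$
Let $E_J=\{w_j\mid j\notin J\}$. Forgetting produces $E_J\Rightarrow m$ exactly when $\Gamma_J$ is satisfiable. The sets that explain $m$ after forgetting are closed under supersets, so $X$ is forgettable by Theorem 1.

The set $\{w_1,\dots,w_t\}$ explains $m$ in $G$. Therefore, every $E_J$ is consistent with $G$, and $(*)$ follows.

*Case 2.* The hypotheses are $x$ and $p_j,p'_j,q_j,q'_j$ for $1\le j\le t$, and $X=\{x\}$. Let $r=2t+1$ and
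$$E_J=\{p_j,p'_j\mid j\in J\}\cup\{q_j,q'_j\mid j\notin J\}.$$
The $k$ variables of the clauses are auxiliary. The formula $F$ is the CNF encoding of a polynomial-size circuit that checks three requirements:

- at most $r$ hypotheses are true;
- if exactly $r$ are true, so is $m$;
- if the true hypotheses are exactly $E_J+x$ for some $J$, all clauses of $\Gamma_J$ are true.

Call $E_J+x$ *excluded* if $\Gamma_J$ is unsatisfiable. The explaining sets of $F$ are the sets of $r$ hypotheses that are not excluded. The symmetric difference of two different excluded sets has at least four elements.

To check completion, let $V$ be viable and $A$ an explaining set. If $|V|=r$, then $V$ is its own completion. If $V\subseteq A$, then $A$ is a completion. Otherwise, $|V|<r<|V\cup A|$. Between $V$ and $V\cup A$ there are then two sets of size $r$ whose symmetric difference has two elements. At most one of them is excluded, so one is a completion. Hence $F$ is freely forgettable.

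Forgetting $x$ produces $E_J\Rightarrow m$ exactly when $\Gamma_J$ is satisfiable. It also produces $E_J+e\Rightarrow m$ for every hypothesis $e\notin E_J+x$. Therefore, $E_J$ is consistent with $G$, and $(*)$ follows. ∎

The second case has no counterpart when consequences are preserved. There, forgetting a variable gives $F[\mathsf{true}/x]\vee F[\mathsf{false}/x]$, which is about twice the size of $F$.

## 6 Related work

The closest work is Liberatore's [Lib22]. It provides the definition of abductive forgetting, Theorem 1 and the $\Pi^p_3$-completeness for a given set. It does not consider all sets at once. It leaves open the size of supporting formulae, and the cost of searching for explanations after forgetting directly in the original formula. Section 5 addresses both.

Forgetting may also be impossible in answer set programming. The criterion for that case and its complexity concern a given set of atoms [GKL16, GKLW17]. Yang [Yan26] studies hidden variables in Horn abduction. They are unobserved facts, and an explanation must work for all their values. Here they are hypotheses, and some choice of them must work.

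Conflicts and hitting sets are standard in diagnosis [Rei87]. The conflicts of this article differ in being minimal nonviable sets rather than minimal inconsistent ones.

Orthogonality comes from matroid theory. Minty [Min66] took as an axiom that a circuit and a cocircuit never share exactly one element. Vaderlind [Vad86] characterized matroids among families of incomparable sets. Bérczi, Boros and Makino study the same intersection property for arbitrary hypergraphs [BBM24a], and prove that it singles out matroids when imposed on the circuits and cocircuits of an independence system [BBM24b, Lemma 10]. The combinatorial content of Corollary 1 is therefore known; its connection with forgetting is what Theorem 3 adds. The explaining sets in Case 2 of Theorem 6 follow the classical construction of sparse paving matroids [Knu74].

With a single manifestation, completion is the *no complementarities* property of Gul and Stacchetti [GS99], imposed on one family of sets. They impose it on the demand sets of a valuation at all prices, and show it equivalent to a single improvement property. Lemma 5 is an analogue of one direction of that result. Murota [Mur18] shows that a two-sided version of the exchange characterizes generalized matroids, also by an argument on closest pairs. Completion is strictly weaker. The maximal sets of a generalized matroid have equal size, whereas $bd$ and $acd$ in Example 2 do not.

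Using a small formula as advice, as in Theorem 6, is the usual method for size lower bounds in knowledge compilation [CDLS00].

## 7 Conclusions

Abductive forgetting fails for some set of hypotheses exactly when a conflict and a cut share a single hypothesis. In Example 1, they are $\{b,c\}$ and $\{b\}$. Explaining $x$ requires $b$, the hypothesis $c$ rules $b$ out, and $c$ cannot take its place.

This yields a way of writing knowledge bases. An orthogonal hitting formula is recognized in polynomial time, and forgetting from it never increases its size. Every freely forgettable formula has the explanations of one, although that one may be exponentially larger.

Some questions remain open. The formula of Theorem 5 need not be Horn, and whether a Horn formula of polynomial size always exists is not settled here. Lemma 1 forgets arbitrary hypotheses, so the drop in complexity is not proved when only the subsets of a prescribed set may be forgotten. Finally, this article considers all explanations. Preserving only the minimal ones is a different problem.
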